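\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\lcs}{lcs}

\title[List reconstruction over the $q$-ary deletion channel]{List Reconstruction over the $q$-ary Deletion Channel with and without Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the largest size $N_q(n,\ell,d,t)$ of the intersection of $\ell\ge3$ deletion balls of radius $t$ whose centers are $q$-ary sequences of length $n$ at pairwise Levenshtein distance at least $d$. This number governs how many distinct channel outputs are needed to reduce the list of candidate codewords to size $\ell-1$. Zhu gave a formula for $q=2$, $d=1$ and asked about larger $q$ and $d$. For $d=1$ we give an exact formula over every alphabet, provided that $n\ge 8t$ and $\ell\le(q-1)n+1$. For $q\ge3$ the first condition cannot be relaxed to $n\ge2t$. For all $q\ge2$ and $t\ge d\ge1$ we prove that $N_q(n,\ell,d,t)$ equals the maximum size $D_q(n-d,t-d)$ of a single ball when $\ell\ge t-d+3$ and $n\ge100(d+1)^3(t-d)+6\ell d$. For fixed parameters with $3\le\ell\le t-d+2$, it exceeds that size by $\Theta(n^{t-d-\ell+2})$ as $n\to\infty$, and we determine the leading coefficient of the excess when $q=2$ or $\ell=3$.
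\end{abstract}
\maketitle

\section{Introduction}

In Levenshtein's reconstruction model \cite{Lev1,Lev2}, a decoder receives several distinct noisy versions of one codeword. The model is natural for DNA storage, where each strand is read many times, the alphabet has four symbols, and symbols may be lost. If every output is obtained by $t$ deletions, then the number of outputs needed to identify the codeword is one more than the largest intersection of two deletion balls of radius $t$ centered at codewords.

The intersection of two balls has been studied in depth. Levenshtein \cite{Lev2} found its maximum for arbitrary distinct $q$-ary centers. For centers at Levenshtein distance at least $2$, the maximum was found by Gabrys and Yaakobi \cite{GY} for $q=2$, and by Wang, Li, and Fu \cite{WLF3,WLFq} for $q=3$ and, when $n$ is large, for $q\ge4$. For distance at least $d$ and fixed $t$, Pham, Goyal, and Kiah \cite{PGK} showed that the binary maximum is asymptotic to $\binom{2d}{d}n^{t-d}/(t-d)!$. Sun and Ge \cite{SG} extended this to every alphabet.

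A decoder that may output a list leads to intersections of more than two balls. For substitution errors this problem was studied by Yaakobi and Bruck \cite{YB}, and Junnila, Laihonen, and Lehtil\"a \cite{JLL1,JLL2} solved it for long binary codes. For deletions, Abu-Sini and Yaakobi \cite{AY} obtained the largest list size for uncoded binary sequences and particular numbers of channels.

To state the problem formally, let $\Sigma=\{0,1,\dots,q-1\}$. For $x\in\Sigma^n$, let $\cD_t(x)$ be the set of subsequences of $x$ of length $n-t$. Let $D_q(n,t)=\max_x|\cD_t(x)|$, with $D_q(n,t)=0$ for $t<0$. The Levenshtein distance $d_L(x,y)$ of $x,y\in\Sigma^n$ is the least $t$ with $\cD_t(x)\cap\cD_t(y)\ne\emptyset$. Define
$$N_q(n,\ell,d,t):=\max\Big\{\Big|\bigcap_{i=1}^{\ell}\cD_t(x_i)\Big| : x_1,\dots,x_\ell\in\Sigma^n,\ d_L(x_i,x_j)\ge d\text{ for }i\ne j\Big\}.$$
Then $N_q(n,\ell,d,t)+1$ is the least number of distinct outputs that leaves at most $\ell-1$ candidates in every code of minimum distance at least $d$. The work closest to ours is that of Zhu \cite{Zhu}, who proved that for $\ell\ge3$, $t\ge1$, and $n\ge t+\ell-1$,
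\begin{equation}\label{eq:zhu}
N_2(n,\ell,1,t)=\sum_{i=1}^{\ell-2}D_2(n-2i,t-i)+2D_2(n-2(\ell-1),t-(\ell-1)).
\end{equation}
Zhu posed two open questions: to find $N_q(n,\ell,1,t)$ for general $q$, and to find $N_q(n,\ell,d,t)$ for general $d$. We prove one theorem on each.

\begin{theorem}\label{thm:one}
Let $q\ge2$, $t\ge1$, $n\ge8t$, and $2\le\ell\le(q-1)n+1$. With $k=\lceil(\ell-1)/(q-1)\rceil$,
\begin{align*}
N_q(n,\ell,1,t)={}&D_q(n-1,t-1)+D_q(n-k-\ell+1,\,t-\ell+1)\\
&-D_q(n-kq-1,\,t-k(q-1)-1).
\end{align*}
\end{theorem}

For $\ell=2$ this is Levenshtein's formula, and for $q=2$ it is a rearrangement of \eqref{eq:zhu}. Those two results do not need $n\ge8t$. In general, however, a restriction of this kind is necessary: Proposition~\ref{prop:fail} shows that the formula fails at $n=2t$, $\ell=4$ for all $q\ge3$ and $t\ge2$.

\begin{theorem}\label{thm:two}
Let $q\ge2$, $\ell\ge3$, $t\ge d\ge1$, and $n\ge100(d+1)^3(t-d)+6\ell d$. Put
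$$\sigma=t-d-\ell+2,\qquad \Delta=N_q(n,\ell,d,t)-D_q(n-d,t-d).$$
\begin{enumerate}
\item[(a)] If $\sigma<0$, then $\Delta=0$.
\item[(b)] If $\sigma\ge0$, then
$\dfrac{n^\sigma}{\sigma!}-O(n^{\sigma-1})\le\Delta\le d^{\ell}\,\dfrac{n^\sigma}{\sigma!}+O(n^{\sigma-1})$.
\item[(c)] If $\sigma\ge0$, and $q=2$ or $\ell=3$, then $\Delta=d^{\ell}\,\dfrac{n^\sigma}{\sigma!}+O(n^{\sigma-1})$.
\end{enumerate}
The implied constants depend only on $q,\ell,d,t$, and the error terms are absent when $\sigma=0$.
\end{theorem}

Our arguments use first-symbol decompositions, as in \cite{Lev2,GY,Zhu}. From Sun and Ge \cite{SG} we take the induction in Lemma~\ref{lem:pair}(b) and the idea of covering an intersection by balls around maximal common subsequences. Theorem~\ref{thm:two} has the same shape as the results for substitutions in \cite{JLL1,JLL2}. There too the extremal codewords surround a common center, and the coefficient corresponding to our $d^\ell$ appears in \cite[Corollaries 13 and 14]{JLL2}.

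\emph{Our Contributions.} The first contribution is the exact $q$-ary formula in the range of Theorem~\ref{thm:one}. The main step is a bound, valid for all lengths, for centers obtained from one sequence by single insertions.

The second contribution concerns three or more deletion balls under a distance constraint $d\ge2$, for which we know of no earlier sharp bound. For all fixed $q\ge2$, $\ell\ge3$, and $t\ge d\ge 1$, Theorem~\ref{thm:two} gives
$$N_q(n,\ell,d,t)=\frac{n^{t-d}}{(t-d)!}+O(n^{t-d-1}).$$
Thus allowing a list of size two saves a factor $\binom{2d}{d}$ asymptotically, and longer lists of fixed size affect only lower-order terms. For example, $N_q(n,3,d,d+1)=n-d+d^3$ for large $n$. The new tool is a majority argument on three sequences (Lemma~\ref{lem:split}).

\section{Preliminaries and Tools}

We write $y\preceq x$ if $y$ is a subsequence of $x$. Let $X=(x_1,\dots,x_r)$ be a list of sequences, possibly of different lengths. We denote by $\cC_m(X)$ the set of their common subsequences of length $m$, and by $\lcs(X)$ the largest $m$ with $\cC_m(X)\neq\emptyset$. If all lengths equal $n$, then $\bigcap_i\cD_t(x_i)=\cC_{n-t}(X)$.

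For a set $\chi$ of sequences and $a\in\Sigma$, let $\chi^a$ consist of the members of $\chi$ that start with $a$. We write $a\circ\chi$, or $a\circ X$, for the result of prepending $a$ to every member. If $a$ occurs in $x$, then $x/a$ is the suffix of $x$ following the first $a$. For $m\ge1$, the set $\cC_m(X)^a$ is empty unless $a$ occurs in every $x_i$, and in that case
\begin{equation}\label{eq:first}
\cC_m(X)^a=a\circ\cC_{m-1}(x_1/a,\dots,x_r/a).
\end{equation}

Put $P_j=1+z+\dots+z^{j-1}$, with $P_0=0$, and $P=P_q$. Inequalities between polynomials are meant coefficientwise. For $m\ge0$ and integers $j,s$, let
$$S(m,j)=[z^j]P^m,\qquad B(m,s)=\sum_{j\le s}S(m,j).$$
So $S(m,j)$ counts the vectors in $\{0,\dots,q-1\}^m$ with sum $j$, and
\begin{equation}\label{eq:rec}
B(m,s)=\sum_{j=0}^{q-1}B(m-1,s-j)\qquad(m\ge1).
\end{equation}
Call a sequence \emph{cyclic} if each symbol after the first is the preceding symbol plus $1$ modulo $q$. We use the following classical fact \cite{HR,Lev2} throughout; it follows from \eqref{eq:first} and \eqref{eq:rec} by induction on $m$. A sequence of length at most $m+s$ has at most $B(m,s)$ subsequences of length $m$, with equality for a cyclic sequence of length $m+s$. In particular,
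$$D_q(m+s,s)=B(m,s),\qquad\text{and}\qquad \binom ms\le B(m,s)\le\binom{m+s}{s}\quad\text{for } s\ge0.$$

\begin{lemma}\label{lem:growth}
If $\lambda>0$, $s\ge0$, and $m\ge(\lambda+1)s$, then $B(m,s-j)\le\lambda^{-j}B(m,s)$ for all $j\ge0$.
\end{lemma}
\begin{proof}
Let $1\le i\le s$. A vector with sum $i-1$ has at least $m-i+1\ge\lambda i$ zeros. Changing one of them to $1$ gives a vector with sum $i$, and each such vector arises at most $i$ times. Hence $S(m,i)\ge\lambda S(m,i-1)$. Summing gives $B(m,i)\ge\lambda B(m,i-1)$ for all $i\le s$.
\end{proof}

For integers $L\ge0$ and $K\ge1$, call a list $X$ \emph{$(L,K)$-bounded} if
$$\sum_{a\in A}|\cC_m(X)^a|\le K\sum_{j=0}^{|A|-1}B(m-1,L-m-j)\qquad\text{for all $m\ge1$ and $A\subseteq\Sigma$.}$$
By \eqref{eq:rec}, this implies $|\cC_m(X)|\le K\,B(m,L-m)$ for all $m\ge0$. The property is preserved when $L$ or $K$ is increased and when sequences are added to $X$. Part (b) below refines \cite[Lemma 2.3]{SG}, which has $\binom Lm$ in place of $B(m,L-m)$.

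\begin{lemma}\label{lem:pair}
\textup{(a)} If $X$ is $(L,K)$-bounded, then $a\circ X$ is $(L+1,K)$-bounded.

\textup{(b)} Let $i,j\ge0$. If $\lcs(x,x')\le L$, $|x|\le L+i$, and $|x'|\le L+j$, then $(x,x')$ is $\big(L,\binom{i+j}{i}\big)$-bounded.
\end{lemma}
\begin{proof}
(a) For $c\ne a$ we have $\cC_m(a\circ X)^c=\cC_m(X)^c$, which settles the case $a\notin A$. If $a\in A$, the sum over $A$ equals
$$|\cC_{m-1}(X)|+\sum_{c\in A\setminus\{a\}}|\cC_m(X)^c|\le K\,B(m-1,L+1-m)+K\sum_{j=0}^{|A|-2}B(m-1,L-m-j),$$
which is the required bound.

(b) Starting from the empty sequence, (a) shows that a single sequence of length at most $L$ is $(L,1)$-bounded. So we may assume $|x|,|x'|>L$, and hence $i,j\ge1$. We use induction on $|x|+|x'|$. If the first symbols agree, then $L\ge1$. We remove them, apply the induction hypothesis with $L-1$, and use (a). If they differ, every common subsequence survives the removal of at least one of the two first symbols. The pair is then bounded with $K=\binom{i+j-1}{i-1}+\binom{i+j-1}{i}=\binom{i+j}{i}$.
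\end{proof}

For $w=w_1\cdots w_{n-1}$, let $w(p,b)$ be the result of inserting $b$ after the first $p$ symbols. Every supersequence $x$ of $w$ of length $n$ has a unique \emph{normal form} $x=w(p,b)$ in which $p=n-1$ or $b\ne w_{p+1}$. Indeed, $p$ is the length of the longest common prefix of $x$ and $w$. Thus $w$ has exactly $(q-1)n+1$ such supersequences.

Finally, for $\ell\ge1$ put
$$k=\lceil(\ell-1)/(q-1)\rceil,\qquad h=k(q-1)-\ell+2\in\{1,\dots,q-1\}.$$
We call $(k,h)$ the \emph{parameters} of $\ell$. Let $Q_j=P^j$ for $j\ge0$ and $Q_j=0$ for $j<0$, and define
$$E_{\ell,m}=z^{\ell-1}P_h\,Q_{m-k},\qquad F_\ell(m,t)=B(m,t-1)+[z^t]E_{\ell,m}.$$
Since $z^{\ell-1}P_h=z^{\ell-1}+\dots+z^{k(q-1)}\le P^k$, we have
\begin{equation}\label{eq:sandwich}
B(m,t-1)\le F_\ell(m,t)\le B(m,t)=F_1(m,t).
\end{equation}
Under the hypotheses of Theorem~\ref{thm:one}, its right-hand side equals $F_\ell(m,t)$ with $m=n-t$. Indeed, for $\ell\ge t+2$ both equal $B(m,t-1)$. For $\ell\le t+1$ we have $k\le m$ and
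$$[z^t]E_{\ell,m}=B(m-k,t-\ell+1)-B(m-k,t-k(q-1)-1).$$

\section{The Intersection of $\ell$ Deletion Balls over Any Alphabet}

This section proves Theorem~\ref{thm:one} in the form $N_q(n,\ell,1,t)=F_\ell(n-t,t)$.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:low1}
For $t\ge1$, $n\ge2t+1$, and $2\le\ell\le(q-1)n+1$, we have $N_q(n,\ell,1,t)\ge F_\ell(n-t,t)$.
\end{theorem}
\begin{proof}
Let $m=n-t$, and let $w$ be the cyclic sequence of length $n-1$ with $w_i=i\bmod q$. Any $\ell$ supersequences of $w$ share its $B(m,t-1)$ subsequences of length $m$. This proves the claim for $\ell\ge t+2$.

For $\ell\le t+1$, take
\begin{equation}\label{eq:construction}
x_i=w(p_i,0),\qquad p_i=i-1+\Big\lfloor\frac{i-1}{q-1}\Big\rfloor\qquad(1\le i\le\ell).
\end{equation}
Here $p_1<\dots<p_\ell\le2\ell-2\le n-1$ and $p_i\not\equiv-1\pmod q$. So these are distinct normal forms.

Write $\ell-1=\alpha(q-1)+\beta$ with $0\le\beta\le q-2$. Then $p_\ell=\alpha q+\beta$ and $m\ge t+1\ge\alpha+1$. Each $x_i$ consists of $p_\ell+1$ symbols, of which $\alpha+1$ are zeros, followed by $w_{p_\ell+1}\cdots w_{n-1}$. Hence the $x_i$ have at least $B(m-\alpha-1,t-\ell+1)$ common subsequences of length $m$ that start with $\alpha+1$ zeros.

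The $(\alpha+1)$-th zero of $w$, if it exists, is in position $(\alpha+1)q$. So at most $B(m-\alpha-1,t-1-(\alpha+1)(q-1))$ of these common subsequences are subsequences of $w$. The difference of the two numbers is
$$[z^t]\,z^{\ell-1}P_{q-\beta}P^{m-\alpha-1}.$$
This equals $[z^t]E_{\ell,m}$, because $(k,h)=(\alpha+1,q-\beta)$ if $\beta\ge1$, and $(k,h)=(\alpha,1)$ if $\beta=0$.
\end{proof}

For shorter sequences a different construction can exceed the formula.

\begin{proposition}\label{prop:fail}
For $q\ge3$ and $t\ge2$ we have $N_q(2t,4,1,t)>F_4(t,t)$. Thus the formula of Theorem~\ref{thm:one} fails for $n=2t$ and $\ell=4$.
\end{proposition}
\begin{proof}
Let $n=2t$ and $u=t-2$. Take a cyclic sequence $c_1\cdots c_n$, and form four sequences by optionally swapping its first two symbols and optionally swapping its last two.

Give the symbols $c_1,c_1+1,\dots,c_1+q-1$ the left costs $1,1,2,\dots,q-1$. Give $c_n,c_n-1,\dots,c_n-q+1$ the right costs $1,1,2,\dots,q-1$. Suppose $a$ has left cost $i$, $b$ has right cost $j$, and $i+j\le t$. Then $ayb$ is a common subsequence of the four sequences for each of the $B(u,t-i-j)$ subsequences $y$ of length $u$ of $c_{i+2}\cdots c_{n-j-1}$. So the intersection has size at least
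$$[z^t]\frac{(P-1+z)^2P^{u}}{1-z}=B(t,t-1)+[z^t]\big((P-1)^2-z\big)P^u.$$

If $q=3$, then $E_{4,t}=(z^3+z^4)P^u$. The excess over $F_4(t,t)$ is
$$[z^t](z^2+z^3-z)P^u=S(u,u)>0,$$
since $S(u,u-1)=S(u,u+1)$ by symmetry.

If $q\ge4$, then $E_{4,t}=(P-1-z-z^2)P^{u+1}$. The excess is
$$[z^t](z^2P-z+z^q)P^u\ge S(u+1,u)-S(u,u+1).$$
This is positive, because the derivative satisfies $P'\le P^2$, and so $(u+1)S(u,u+1)=[z^u](P^u)'\le u\,S(u+1,u)$.
\end{proof}

\subsection{The Upper Bound}

We distinguish two cases. If the centers have a common subsequence of length $n-1$, we prove the bound for all $n$ and $t$ by induction on the output length. If they do not, we show that the intersection is small when $n\ge8t$. The induction needs the following inequality.

\begin{lemma}\label{lem:poly}
Let $\ell\ge2$, $m\ge1$, $r\ge1$, $p\ge0$, and $p+r\le q-1$. Put
$$G_r=\begin{cases}z^rE_{\ell-r,m-1}&\text{if } r<\ell-1,\\ z^{\ell-1}P_{r-\ell+2}\,P^{m-1}&\text{if } r\ge\ell-1.\end{cases}$$
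Then $P_pE_{\ell,m-1}+z^pG_r\le E_{\ell,m}$.
\end{lemma}
\begin{proof}
Let $(k,h)$ be the parameters of $\ell$, so $k\ge1$. We claim that
$$G_r=\begin{cases}z^{\ell-1}P_{h+r}\,Q_{m-k-1}&\text{if } h+r<q,\\ z^{\ell-1}P_{h+r-q+1}\,Q_{m-k}&\text{if } h+r\ge q.\end{cases}$$
If $h+r<q$, then $\ell-r\ge2$ and $\ell-r$ has parameters $(k,h+r)$. If $h+r\ge q$ and $k\ge2$, then $r<\ell-1$ and $\ell-r$ has parameters $(k-1,h+r-q+1)$. If $h+r\ge q$ and $k=1$, then $r-\ell+2=h+r-q+1\ge1$. This proves the claim.

If $m<k$, all terms of the desired inequality vanish. If $m=k$, the left side is either zero or $z^{\ell-1+p}P_{h+r-q+1}$. The latter is at most $z^{\ell-1}P_h$ because $p+r\le q-1$.

Let $m>k$. Divide by $z^{\ell-1}P^{m-k-1}$ and note that $P-P_p\ge z^pP_{r+1}$. It then suffices to show
$$P_1P_{h+r}\le P_hP_{r+1},\qquad\text{and}\qquad P_{h+r-q+1}P_q\le P_hP_{r+1}\ \text{ if } h+r\ge q.$$
For $0\le i\le a+b-2$, the coefficient of $z^i$ in $P_aP_b$ is $\min(i+1,a,b,a+b-1-i)$. So, for fixed $a+b$, the product is nondecreasing in $\min(a,b)$. Both inequalities follow, since $1$ and $h+r-q+1$ are at most $\min(h,r+1)$.
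\end{proof}

\begin{lemma}\label{lem:star1}
Let $\ell\ge1$, $m\ge0$, and $t\in\mathbb Z$. Suppose that $X$ consists of $\ell$ distinct sequences of length $n=m+t$ with a common subsequence $w$ of length $n-1$. Then $|\cC_m(X)|\le F_\ell(m,t)$.
\end{lemma}
\begin{proof}
For $\ell=1$ this is the bound for a single ball. For $m=0$ we have $t\ge1$ and $B(0,t-1)=1$. So let $\ell\ge2$ and $m\ge1$, and use induction on $m$.

Put $\chi=\cC_m(X)$ and write $x_i=w(p_i,b_i)$ in normal form. Assume that $p:=p_1$ is the smallest $p_i$, and put $b=b_1$. For $c\in\Sigma$, let $j_c$ be the number of symbols of $w$ before its first $c$, with $j_c=\infty$ if $c$ does not occur. Define
$$\phi(j)=\begin{cases}F_\ell(m-1,t-j)&\text{if } 0\le j<p,\\ B(m-1,t-1-j)&\text{if } j\ge p,\end{cases}$$
and $\phi(\infty)=0$. By \eqref{eq:sandwich}, $\phi$ is nonincreasing. By \eqref{eq:rec} and $PE_{\ell,m-1}\le E_{\ell,m}$,
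\begin{equation}\label{eq:Phi}
\Phi:=\sum_{j=0}^{q-1}\phi(j)=B(m,t-1)+[z^t]P_{\min(p,q)}E_{\ell,m-1}\le F_\ell(m,t).
\end{equation}

If $j_c<p$, all $x_i$ share their first $j_c+1$ symbols with $w$. The sequences $x_i/c$ are then distinct supersequences of $w/c$, and induction gives $|\chi^c|\le\phi(j_c)$. If $j_c\ge p$ and $c\ne b$, then either $c$ does not occur in $x_1$ or $x_1/c=w/c$. So again $|\chi^c|\le\phi(j_c)$.

Let $J=\min(j_b,q-1)$. Since the finite values $j_c$ are distinct and $\phi$ is nonincreasing,
\begin{equation}\label{eq:chi}
|\chi|\le\Phi+|\chi^b|-\phi(J).
\end{equation}
We are done if $|\chi^b|\le\phi(J)$, which includes the case $j_b<p$. So assume that $j_b\ge p$ and $|\chi^b|>\phi(J)\ge B(m-1,t-1-J)$. By \eqref{eq:first}, $b$ must then occur among the first $J+1$ symbols of every $x_i$.

Call $i$ \emph{early} if $p_i\le j_b$, and \emph{late} otherwise. For early $i$ we have $b_i=b$, since otherwise the first $b$ of $x_i$, if any, would be in position $j_b+2$. Thus the first $b$ of $x_i$ is in position $p_i+1$, and $p_i\le J$. Also $p_i\neq j_b$ by the normal form, and different early indices have different $p_i$. The index $1$ is early, so $r:=J-p\ge0$ and $\phi(J)=B(m-1,t-1-J)$. We claim that $r\ge1$ and
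\begin{equation}\label{eq:b}
|\chi^b|-\phi(J)\le[z^t]z^pG_r.
\end{equation}

\textbf{Case 1:} Every index is early. Then some $p_i$ satisfies $p+\ell-1\le p_i\le J$. So $r\ge\ell-1$ and $|\chi^b|\le B(m-1,t-p-\ell+1)$. Hence
$$|\chi^b|-\phi(J)\le\sum_{j=p+\ell-1}^{J}S(m-1,t-j)=[z^t]z^pG_r.$$

\textbf{Case 2:} Some index is late. The first $b$ of a late sequence is in position $j_b+1$, so $j_b=J$. Early indices now satisfy $p\le p_i<J$. Therefore $r\ge1$, and at least $\ell'=\max(\ell-r,1)$ indices are late. For late $i$, the sequences $x_i/b$ are distinct supersequences of $w/b$. Induction, applied to $\ell'$ of them, gives
$$|\chi^b|-\phi(J)\le[z^t]z^{p+r}E_{\ell',m-1}.$$
If $r<\ell-1$, this is \eqref{eq:b}. Otherwise $\ell'=1$, and \eqref{eq:b} follows from $z^rP^{m-1}\le G_r$.

Since $p+r=J\le q-1$, combining \eqref{eq:Phi}, \eqref{eq:chi}, \eqref{eq:b}, and Lemma~\ref{lem:poly} gives
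\[|\chi|\le B(m,t-1)+[z^t]\big(P_pE_{\ell,m-1}+z^pG_r\big)\le F_\ell(m,t).\qedhere\]
\end{proof}

The next lemma handles the second case.

\begin{lemma}\label{lem:nonstar1}
Suppose that $X$ consists of at least two distinct sequences of length $n=m+t$ with no common subsequence of length $n-1$. Then $|\cC_m(X)|\le6B(m,t-2)$.
\end{lemma}
\begin{proof}
Remove the longest common prefix to obtain a list $X_0$ of sequences of length $L+2$. We have $\lcs(X_0)\le L$, and in particular $L\ge0$. The list $X_0$ has members $av$ and $a'v'$ with different first symbols $a\ne a'$. Every common subsequence of $X_0$ is a subsequence of $v$ or of $v'$.

Since $|v|=L+1$, some $x$ in $X_0$ does not contain $v$. Then $\lcs(v,x)\le L$, and $(v,x)$ is $(L,3)$-bounded by Lemma~\ref{lem:pair}(b). The same argument applies to $v'$. So $X_0$ is $(L,6)$-bounded, and $X$ is $(n-2,6)$-bounded by Lemma~\ref{lem:pair}(a).
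\end{proof}

If $n\ge8t$, then $m=n-t\ge7(t-1)$, and Lemma~\ref{lem:growth} gives $6B(m,t-2)\le B(m,t-1)\le F_\ell(m,t)$. Lemmas~\ref{lem:star1} and~\ref{lem:nonstar1} therefore prove the following bound, which together with Theorem~\ref{thm:low1} gives Theorem~\ref{thm:one}.

\begin{theorem}
For $t\ge1$, $n\ge8t$, and $2\le\ell\le(q-1)n+1$, we have $N_q(n,\ell,1,t)\le F_\ell(n-t,t)$.
\end{theorem}

\section{The Intersection of $\ell\ge3$ Deletion Balls under a Distance Constraint}

This section proves Theorem~\ref{thm:two}. Whenever $n,\ell,d,t$ are given, we write
$$m=n-t,\qquad s=t-d,\qquad \sigma=s-\ell+2,$$
so that $D_q(n-d,t-d)=B(m,s)$.

\subsection{The Lower Bound}

We keep the centers far apart by doubling symbols in separate regions. A \emph{repeat} of a sequence is a pair of equal adjacent symbols. One deletion changes the number of repeats by at most one.

\begin{lemma}\label{lem:distance}
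Let $n\ge6\ell d$ and $\delta\in\{d-1,d\}$. Put
$$\mu_i=2\ell+3d(i-1),\qquad I_i=\{\mu_i+d+1,\dots,\mu_i+d+\delta\}\subseteq\{1,\dots,5\ell d\}\qquad(1\le i\le\ell).$$
Let $u_1,\dots,u_\ell\in\Sigma^{n-\delta}$ have no repeats among the positions greater than $2\ell$. If $\delta=d-1$, assume also that their prefixes of length $2\ell$ are pairwise different. Obtain $x_i\in\Sigma^n$ from $u_i$ by doubling each symbol whose position lies in $I_i$. Then $d_L(x_i,x_j)\ge d$ for $i\ne j$.
\end{lemma}
\begin{proof}
Suppose that $i<j$ and that $y$ is obtained from each of $x_i,x_j$ by $d-1$ deletions. Fix these deletions. The $\mu$-th symbol of $y$ comes from a position between $\mu$ and $\mu+d-1$ in each sequence. Cut $y$ after its $\mu_1$-th and $\mu_j$-th symbols, and cut $x_i$ and $x_j$ after the corresponding symbols.

The doubled pairs of $x_i$ lie in positions $\mu_i+d+1,\dots,\mu_i+3d$, and $\mu_i+3d\le\mu_j$. So the middle piece of $x_i$ has $\delta$ repeats and its last piece has none. The middle piece of $x_j$ has no repeats and its last piece has $\delta$. Hence the two middle pieces together undergo at least $\delta$ deletions, and so do the two last pieces.

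There are $2(d-1)$ deletions in total, which is a contradiction if $\delta=d$. If $\delta=d-1$, the first pieces undergo no deletion. Then $u_i$ and $u_j$ have the same prefix of length $2\ell$, again a contradiction.
\end{proof}

\begin{theorem}\label{thm:low2}
Under the hypotheses of Theorem~\ref{thm:two}, we have $\Delta\ge0$. If $\sigma\ge0$, then $\Delta\ge n^\sigma/\sigma!-O(n^{\sigma-1})$. If in addition $q=2$ or $\ell=3$, then $\Delta\ge d^\ell n^\sigma/\sigma!-O(n^{\sigma-1})$. The error terms are absent when $\sigma=0$.
\end{theorem}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:distance} with $\delta=d$ and all $u_i$ equal to one cyclic sequence.

For the second claim, note that $\ell\le s+2$ and $n-d+1\ge2(s+1)+1$. Let $u_1,\dots,u_\ell$ be the sequences \eqref{eq:construction} for length $n-d+1$ and radius $s+1$. Since $p_\ell\le2\ell-2$, Lemma~\ref{lem:distance} applies with $\delta=d-1$. As $u_i\preceq x_i$, the proof of Theorem~\ref{thm:low1} gives
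$$\Delta\ge[z^{s+1}]E_{\ell,m}\ge S(m-\ell,\sigma)\ge\binom{m-\ell}{\sigma}.$$

For the third claim, call a set of deleted positions \emph{canonical} if no deleted symbol equals the next retained symbol. The retained positions then form the leftmost embedding of the resulting subsequence. So different canonical sets give different subsequences.

Let $H=5\ell d$. Take $w=w'w''$ of length $n-d$, where $w'$ is a binary alternating sequence of length $H$. If $q=2$, let all of $w$ be alternating, so that $|\cD_s(w)|=B(m,s)$. If $q\ge3$ and $\ell=3$, let each symbol of $w''$ differ from the two symbols preceding it in $w$. A noncanonical set of $s$ positions of $w$ then contains either three consecutive positions, or two consecutive positions among the first $H$. There are $O(n^{s-2})$ such sets, and none if $s=1$. Moreover $\sigma=s-1$ and $B(m,s)\le\binom{n-d}{s}$. So in both cases
\begin{equation}\label{eq:wball}
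|\cD_s(w)|\ge B(m,s)-O(n^{\sigma-1}),
\end{equation}
with no error term if $\sigma=0$.

Apply Lemma~\ref{lem:distance} with $\delta=d$ and all $u_i=w$. Let $v$ be the alternating sequence of length $H+2$ that extends $w'$. For $\pi=(\pi_1,\dots,\pi_\ell)\in I_1\times\dots\times I_\ell$, obtain $v_\pi$ from $v$ by deleting the positions $\pi_1+1,\dots,\pi_\ell+1$. Put $y_\pi=v_\pi w''$, which has length $m+\sigma$.

Deleting only position $\pi_i+1$ from $v$ gives $w'$ with its $\pi_i$-th symbol doubled. Hence $y_\pi\preceq x_i$ for every $i$. The deleted positions are pairwise nonadjacent, so they form a canonical set, and the $d^\ell$ sequences $y_\pi$ are distinct. The leftmost embedding of $v_\pi$ in $v$ ends in position $H+2$. So $v_\pi\not\preceq w'$, and therefore $y_\pi\not\preceq w$.

The intersection $\bigcap_i\cD_t(x_i)$ contains $\cD_s(w)$ and all the balls $\cD_\sigma(y_\pi)$. If $\sigma=0$, this proves the claim. If $\sigma\ge1$, deleting pairwise nonadjacent symbols of $w''$ shows that $|\cD_\sigma(y_\pi)|\ge n^\sigma/\sigma!-O(n^{\sigma-1})$. By Lemma~\ref{lem:pair}(b) with $L=m+\sigma-1$, any two of these $d^\ell+1$ balls share at most $\ell B(m,\sigma-1)=O(n^{\sigma-1})$ sequences. The claim now follows from \eqref{eq:wball}.
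\end{proof}

\subsection{The Upper Bound}

Again there are two cases, according to whether the centers have a common subsequence of length $n-d$. Both rely on the following splitting step.

\begin{lemma}\label{lem:split}
Let $X=(x_1,\dots,x_r)$, $r\ge3$, be a list of nonempty sequences whose first symbols are not all equal. There are distinct indices $i,j,k$ with $j,k\le3$, and lists $X',X''$, with the following properties.
\begin{enumerate}
\item[(i)] $X'$ is obtained from $X$ by removing the first symbol of $x_i$.
\item[(ii)] $X''$ is obtained from $X$ by replacing $x_j,x_k$ with proper suffixes $x_j'',x_k''$. Either both are empty, or $\lcs(x_j'',x_k'')<\lcs(x_j,x_k)$.
\item[(iii)] $\cC_m(X)=\cC_m(X')\cup\cC_m(X'')$ for every $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a\ne b$ be the first symbols of two members of $X$. In any sequence, either every $b$ has an $a$ somewhere before it, or every $a$ has a $b$ somewhere before it. Two of $x_1,x_2,x_3$ satisfy the same alternative. After exchanging the names $a,b$ if necessary, there are distinct $j,k\le3$ such that every $b$ in $x_j$ and in $x_k$ has an $a$ before it.

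Choose $x_i$ starting with $b$; then $i\ne j,k$. A common subsequence that does not start with $b$ is common to $X'$. If $b$ is missing from $x_j$ or from $x_k$, there are no other common subsequences, and we take $x_j'',x_k''$ empty. Otherwise take $x_j''=x_j/a$ and $x_k''=x_k/a$. These contain every common subsequence that starts with $b$. Any common subsequence of $x_j'',x_k''$ extends, by prepending $a$, to one of $x_j,x_k$. This gives (ii).
\end{proof}

Let $\cM_m(X)$ be the set of \emph{maximal} members of $\cC_m(X)$, that is, those contained in no longer common subsequence of $X$. For $m\ge1$ and $X=a\circ X_0$, we have
\begin{equation}\label{eq:max}
\cM_m(X)\subseteq a\circ\cM_{m-1}(X_0),
\end{equation}
because a common subsequence that does not start with $a$ can be extended by prepending $a$. In the setting of Lemma~\ref{lem:split}, property (iii) gives $\cM_m(X)\subseteq\cM_m(X')\cup\cM_m(X'')$.

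\begin{lemma}\label{lem:count}
Let $X=(x_1,\dots,x_r)$ with $r\ge3$, and let $m,T,R\ge0$ be integers such that
$$\sum_{i=1}^r(|x_i|-m)\le T,\qquad\sum_{1\le j<k\le3}\big(\lcs(x_j,x_k)-m\big)\le R.$$
Then $|\cM_m(X)|\le\sum_{i=0}^R\binom Ti$.
\end{lemma}
\begin{proof}
We use induction on the total length. We may assume $|\cC_m(X)|\ge2$. Then $m\ge1$, all the summands above are nonnegative, and $T\ge1$.

If $X=a\circ X_0$, passing to $X_0$ and $m-1$ increases neither sum, and we use \eqref{eq:max}. Otherwise apply Lemma~\ref{lem:split}. The list $X'$ satisfies the hypotheses with $(T-1,R)$. If $\cC_m(X'')\ne\emptyset$, then (ii) shows that $R\ge1$ and that $X''$ satisfies them with $(T-1,R-1)$. Pascal's rule completes the proof.
\end{proof}

\begin{lemma}\label{lem:three}
Let $X=(x_1,x_2,x_3)$ and $L_{jk}=\lcs(x_j,x_k)$. Let $m,t_2,t_3\ge0$ be integers with
$$|x_2|\le m+t_2,\qquad |x_3|\le m+t_3,\qquad L_{23}\le m,\qquad L_{12},L_{13}\le m+1.$$
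\begin{enumerate}
\item[(a)] If $L_{12},L_{13}\le m$, then $|\cC_m(X)|\le1$.
\item[(b)] If $L_{13}\le m$, then $|\cC_m(X)|\le1+t_3$.
\item[(c)] In all cases, $|\cC_m(X)|\le1+t_2t_3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $L_{23}\le m$, we have $\cC_m(X)=\cM_m(X)$. So (a) is the case $R=0$ of Lemma~\ref{lem:count}.

We prove (b) and (c) by induction on the total length. We may assume $|\cC_m(X)|\ge2$, so that $m,t_2,t_3\ge1$. If the first symbols are all equal, we use \eqref{eq:max}. Otherwise apply Lemma~\ref{lem:split}. If $\cC_m(X'')=\emptyset$, the induction hypothesis for $X'$ suffices.

If $\cC_m(X'')\ne\emptyset$, then $L_{jk}=m+1$ and $\lcs(x_j'',x_k'')=m$. In (b) this forces $\{j,k\}=\{1,2\}$. In (c) we may assume the same, by the symmetry between the indices $2$ and $3$. Thus $i=3$.

In (b), induction gives $|\cC_m(X')|\le t_3$, and (a) gives $|\cC_m(X'')|\le1$. In (c), induction gives $|\cC_m(X')|\le1+t_2(t_3-1)$. Also $|x_2''|\le m+t_2-1$, so (b) with the indices $2$ and $3$ exchanged gives $|\cC_m(X'')|\le t_2$. Adding the two bounds proves each claim.
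\end{proof}

We can now treat centers with no common subsequence of length $n-d$.

\begin{lemma}\label{lem:nonstar2}
Assume the hypotheses of Theorem~\ref{thm:two}. Let $X$ consist of $\ell$ sequences in $\Sigma^n$ at pairwise distance at least $d$, with $\lcs(X)<n-d$. Then $|\cC_m(X)|\le B(m,s)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:three}(a), $x_1,x_2,x_3$ have at most one common subsequence of length $n-d$. If there is one, append to these three a member of $X$ that does not contain it. We obtain a sublist $Y$ of three or four sequences with $\lcs(Y)<n-d$.

For $1\le j\le s$, apply Lemma~\ref{lem:count} with $T=4(d+j)$ and $R=3j$. The standard estimate $\sum_{i\le R}\binom Ti\le(\mathrm{e}T/R)^R$ gives
$$|\cM_{n-d-j}(Y)|\le\Big(\frac{4\mathrm{e}(d+1)}{3}\Big)^{3j}\le\big(48(d+1)^3\big)^j.$$
Every member of $\cC_m(Y)$ is a subsequence of a member of one of these sets. With $\lambda=96(d+1)^3$ we have $m=n-d-s\ge(\lambda+1)s$. Hence Lemma~\ref{lem:growth} gives
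\[|\cC_m(X)|\le\sum_{j=1}^{s}(\lambda/2)^jB(m,s-j)\le B(m,s)\sum_{j=1}^s2^{-j}\le B(m,s).\qedhere\]
\end{proof}

For the remaining case, call $w$ a \emph{core} of $X=(x_1,\dots,x_r)$, $r\ge2$, if $w\preceq x_i$ for all $i$ and $\lcs(x_i,x_j)=|w|$ for all $i\ne j$. Let
$$Z_m(X,w)=\{y\in\cC_m(X):y\not\preceq w\}.$$

\begin{lemma}\label{lem:core}
Let $w$ be a core of $X=(x_1,\dots,x_r)$, let $d_i=|x_i|-|w|$, and let $m\ge0$.
\begin{enumerate}
\item[(a)] If $m>|w|-r+2$, then $Z_m(X,w)=\emptyset$.
\item[(b)] If $r\ge3$ and $m=|w|-r+2$, then $|Z_m(X,w)|\le d_1d_2\cdots d_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the total length, for all $r$ simultaneously. For $r=2$, part (a) holds by definition. So let $r\ge3$ and $m\ge|w|-r+2$, and put $Z=Z_m(X,w)$. If $m=0$, or $w$ is empty, or some $d_i=0$, then $Z=\emptyset$. Assume otherwise and write $w=aw'$.

\textbf{Case 1:} $X=a\circ X_0$. Then $w'$ is a core of $X_0$ with the same $d_i$, and
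$$Z\subseteq\big(a\circ Z_{m-1}(X_0,w')\big)\cup Z_m(X_0,w').$$
The last set is empty by (a) for $X_0$. Both claims follow by applying the induction hypothesis to $Z_{m-1}(X_0,w')$.

\textbf{Case 2:} Some member of $X$, say $x_1$, starts with a symbol $b\ne a$. Obtain $X'$ by removing this symbol. Then $w$ is a core of $X'$, and
\begin{equation}\label{eq:notb}
Z\setminus Z^b\subseteq Z_m(X',w).
\end{equation}
For $i\ge2$, no $b$ precedes the first $a$ of $x_i$, since otherwise $bw$ would be a common subsequence of $x_1$ and $x_i$. Hence, with $X^*=(x_2/a,\dots,x_r/a)$,
\begin{equation}\label{eq:withb}
Z^b\subseteq Z_m(X^*,w').
\end{equation}
The sequence $w'$ is a core of $X^*$, and $|x_i/a|-|w'|\le d_i$. Since $|w'|-(r-1)+2=|w|-r+2$, part (a) follows from \eqref{eq:notb} and \eqref{eq:withb} by induction.

For (b), \eqref{eq:notb} gives $|Z\setminus Z^b|\le(d_1-1)d_2\cdots d_r$. It remains to show that $|Z^b|\le d_2\cdots d_r$. For $r\ge4$ this follows from \eqref{eq:withb} by induction. For $r=3$ we have $m=|w'|$, and Lemma~\ref{lem:three}(c) gives
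$$|\cC_m(x_1,x_2/a,x_3/a)|\le1+d_2d_3.$$
This set contains $Z^b$, and it also contains $w'$, which is not in $Z$. So $|Z^b|\le d_2d_3$.
\end{proof}

\begin{theorem}\label{thm:up2}
Under the hypotheses of Theorem~\ref{thm:two},
$$N_q(n,\ell,d,t)\le B(m,s)+d^\ell B(m,\sigma)+2^{\ell t}\sum_{0\le j<\sigma}B(m,j).$$
\end{theorem}
\begin{proof}
Let $X$ consist of $\ell$ sequences in $\Sigma^n$ at pairwise distance at least $d$. By Lemma~\ref{lem:nonstar2}, we may assume that they have a common subsequence $w$ of length $n-d$. Then $w$ is a core of $X$, and $|w|-\ell+2=m+\sigma$.

At most $B(m,s)$ members of $\cC_m(X)$ are subsequences of $w$. Every other member is contained in a maximal common subsequence $v\not\preceq w$. By Lemma~\ref{lem:core}(a), $|v|=m+j$ with $0\le j\le\sigma$. For $j=\sigma$ there are at most $d^\ell$ such $v$, by Lemma~\ref{lem:core}(b). For each $j<\sigma$ there are at most $2^{\ell t}$, by Lemma~\ref{lem:count} with $T=\ell t$. Each such $v$ has at most $B(m,j)$ subsequences of length $m$.
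\end{proof}

We have $B(m,\sigma)=0$ for $\sigma<0$, and $B(m,j)\le n^j/j!$ for $0\le j\le\sigma$. So Theorems~\ref{thm:low2} and~\ref{thm:up2} together prove Theorem~\ref{thm:two}.

\section{Conclusion and Open Problems}

We determined $N_q(n,\ell,1,t)$ over every alphabet when $n\ge8t$ and $\ell\le(q-1)n+1$. For centers at distance at least $d$, we determined the leading term in $n$ for all fixed $q$, $t\ge d$, and $\ell\ge3$. In the range of Theorem~\ref{thm:two} we also obtained the exact value for $\ell\ge t-d+3$. In particular, for large $n$, any $D_q(n-d,t-d)+1$ distinct outputs leave at most $t-d+2$ candidates in any code of minimum distance $d$.

Proposition~\ref{prop:fail} shows that other configurations take over when $t$ is a large fraction of $n$.

\medskip
\noindent\textbf{Question 1.} For $q\ge3$ and $\ell\ge3$, what is $N_q(n,\ell,1,t)$ when $n<8t$, and where does the formula of Theorem~\ref{thm:one} first fail?

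\medskip
When $q\ge3$, $\ell\ge4$, and $d\ge2$, the two bounds in Theorem~\ref{thm:two}(b) differ by the factor $d^\ell$.

\medskip
\noindent\textbf{Question 2.} For these parameters and $\ell\le t-d+2$, what is the leading coefficient of $N_q(n,\ell,d,t)-D_q(n-d,t-d)$?

\end{document}
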